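# A SHARP SUPPORT RECOVERY THRESHOLD FOR BLOCK-SPARSE SIGNALS OF EVERY BLOCK SIZE AT BOUNDED SNR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider exact support recovery of a signal with $K$ nonzero blocks among $M$ blocks of size $b$, from i.i.d. Gaussian measurements in Gaussian noise. Kwon and Rao gave the required number of measurements when $K$, $b$ and the nonzero values are bounded. We determine it, with its exact constant, for every $b$, every $K\le M/2$ and every set of block strengths with bounded total signal to noise ratio (SNR). Above the threshold, an exhaustive decoder succeeds without knowing the nonzero values. Below it, the error probability of every decoder, averaged over the directions of the nonzero blocks, tends to one. The threshold includes the cost of not knowing the values. For $K=M^{o(1)}$, the formula of Kwon and Rao remains valid if and only if $b=o(\log M)$.

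***Index Terms*—** Support recovery, block-sparse signals, noncoherent multiple access channel, strong converse

## 1. INTRODUCTION

In sparse signal recovery, a vector $\mathbf X\in\mathbb R^m$ with few nonzero entries is observed through $\mathbf Y=A\mathbf X+\mathbf Z$, where $A$ has $n$ rows and $\mathbf Z$ is noise. A basic question is how large $n$ must be to identify the support of $\mathbf X$ exactly.

For scalar-sparse signals, the order of $n$ is well understood [1]–[3]. Jin, Kim and Rao [4] found the exact constant at fixed sparsity by viewing the nonzero entries as senders on a multiple access channel (MAC). Scarlett and Cevher [5] proved strong converses and covered further scalings. Reeves, Xu and Zadik [6] found a sharp threshold for approximate recovery of binary signals. The converses in [4]–[6] apply to decoders that know the nonzero values, so they do not measure the cost of learning them.

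For block-sparse signals, measurement bounds for convex recovery appear in [7], [8]. A replica calculation in [9] relates the estimation error to the Tse–Hanly formula [10]. Butucea et al. [11] give conditions for exact selection when the blocks are observed directly in white noise. The closest work is that of Kwon and Rao [12], who state the threshold $n=\log m/c(\mathbf w,b)$ for bounded sparsity, block size and values. Here $c(\mathbf w,b)$ is the symmetric capacity of a multi-input single-output MAC whose receiver knows the channel gains.

In this paper, we keep the total SNR bounded and let the block size and the number of active blocks grow arbitrarily, with at most half of the blocks active. We obtain a sharp threshold, with a strong converse on average over block directions. The central case is $b$ of order $\log M$, where learning the values costs as much as learning the positions. To our knowledge, no exact constant has been published in this case. We do not treat unbounded total SNR, which several of the scalar results allow.

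Section 2 describes the model, and Section 3 constructs the threshold. Section 4 states the theorem and its implications. Section 5 contains the proof, and Section 6 concludes.

## 2. SIGNAL MODEL AND PROBLEM FORMULATION

We use the model of [12]. The signal has $M=m/b$ blocks, of which $K=k/b$ are nonzero. Their values are $\mathbf w_1,\dots,\mathbf w_K\in\mathbb R^b$. Their positions $B_1,\dots,B_K$ are drawn uniformly without replacement from $[M]$. With $A_i$ denoting the $i$-th block of columns of $A$,
$$\mathbf Y=\sum_{j=1}^K A_{B_j}\mathbf w_j+\mathbf Z. \tag{1}$$
The entries of $A$ are i.i.d. $\mathcal N(0,1)$. The noise is white Gaussian with known variance, which we scale to one.

Let $\gamma_j=\|\mathbf w_j\|^2$ be the block SNRs, ordered so that $0<\gamma_1\le\dots\le\gamma_K$. For $T\subseteq[K]$, put $\gamma_T=\sum_{j\in T}\gamma_j$ and $s_T=1+\gamma_T$. The total SNR is $\rho=\gamma_{[K]}$. Logarithms are natural, and
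$$\ell=\log M,\qquad L=\log(M/K),\qquad \Delta=\ell+\sqrt{b\ell}.$$

A decoder knows $K$ and $b$ and estimates $S=\{B_1,\dots,B_K\}$ from $(\mathbf Y,A)$. Its error probability over $(\mathbf B,A,\mathbf Z)$ is $P_e(\mathbf w)$.

A decoder tailored to one $\mathbf w$ in effect knows it, so a converse for unknown values must range over a family. Let $\bar P_e$ be the average of $P_e$ when the $\mathbf w_j$ are independent and uniform on spheres of radii $\sqrt{\gamma_j}$. If a decoder uses $A$ only through the matrices $A_iA_i^{\mathsf T}$, rotation invariance gives $P_e(\mathbf w)=\bar P_e$.

## 3. A MULTIPLE ACCESS PERSPECTIVE WITH UNKNOWN GAINS

This section defines two numbers, $n_1$ and $n_2$. The channel interpretation serves only as motivation.

### 3.1. Joint errors

When the gains $\mathbf w_j$ are known, a set $T$ of senders can convey $\frac n2\log s_T$ nats. This leads to the constant of [12],
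$$c(\mathbf w,b)=\min_{T\ne\emptyset}\frac{\log s_T}{2|T|}. \tag{2}$$
Now model the gains as unknown and Gaussian. A receiver that knows the codewords outside $T$ sees an output with covariance
$$\Sigma_T=s_TI+\sum_{j\notin T}\frac{\gamma_j}{b}A_{B_j}A_{B_j}^{\mathsf T}. \tag{3}$$
The senders in $T$ should therefore convey about $\frac12\log\det\Sigma_T-\frac12\log\det\Sigma_\emptyset$ nats. Following the large-system formulas of [10], [13], define
$$\phi_T(x)=\frac12\Big[s_Tx+b\sum_{j\notin T}\log\Big(1+\frac{x\gamma_j}{b}\Big)+n\log\frac{n}{ex}\Big], \tag{4}$$
$$\Psi_T=\min_{x>0}\phi_T(x),\qquad F_T=\Psi_T-\Psi_\emptyset .$$
The minimizer $\eta_T$ is the unique solution of
$$N_T(x):=s_Tx+\sum_{j\notin T}\frac{bx\gamma_j}{b+x\gamma_j}=n. \tag{5}$$
Write $\eta=\eta_\emptyset$. We replace (2) by
$$c_n(\mathbf w,b)=\min_{T\neq\emptyset}\frac{F_T}{n|T|}, \tag{6}$$
and let $n_1$ be the real solution of $n\,c_n(\mathbf w,b)=L$. The next lemma shows that it exists and is unique. Put
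$$h(\tau)=\tfrac12\big[\tau-b\log(1+\tau/b)\big].$$

**Lemma 1.** We have $n/(1+\rho)\le\eta_T\le\eta\le n$. For $T\ne\emptyset$, the ratio $F_T/n$ is positive and increasing in $n$. Moreover,
$$\sum_{j\in T}h(\eta_T\gamma_j)+\frac{(\eta-\eta_T)^2}{4n}\le F_T\le\sum_{j\in T}h(\eta\gamma_j), \tag{7}$$
$$\frac{n-k}2\log s_T-\frac b2\sum_{j\in T}\log\Big(1+\frac{n\gamma_j}b\Big)\le F_T\le\frac n2\log s_T-\frac b2\sum_{j\in T}\log\Big(1+\frac{\eta\gamma_j}b\Big). \tag{8}$$

*Proof.* The first claim follows from $x\le N_\emptyset(x)\le N_T(x)\le(1+\rho)x$. Since $\phi_T(e^z)-s_Te^z/2$ is convex in $z$,
$$\phi_T(\eta_Te^z)-\Psi_T\ge \tfrac12 s_T\eta_T(e^z-1-z). \tag{9}$$
Also $\phi_T(x)=\phi_\emptyset(x)+\sum_{j\in T}h(x\gamma_j)$. Evaluating at $\eta$ gives the upper bound in (7). Evaluating at $\eta_T$ gives the lower bound, by (9) for the empty set and $y-1-\log y\ge(1-y)^2/2$ on $(0,1]$.

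The bounds (8) follow from $\Psi_\emptyset\le\phi_\emptyset(s_T\eta_T)$, where $s_T\eta_T\le n$, and from $\Psi_T\le\phi_T(\eta/s_T)$.

Finally, $\Psi_T/n$ depends on $(n,b)$ only through $b/n$. Its derivative in $b/n$ is $\frac12\sum_{j\notin T}g(\eta_T\gamma_j/b)$, where $g(y)=\log(1+y)-y/(1+y)$ is positive and increasing. As $\eta_T\le\eta$, the ratio $F_T/n$ decreases in $b/n$. ∎

### 3.2. Single errors

Even when almost all positions are known, a weak active block can be confused with an inactive one. We will see that block $j$ then behaves as if it were observed through $\chi_b^2(\eta\gamma_j)$, a chi-square variable with noncentrality $\eta\gamma_j$. The relevant lower tail exponent is
$$D(\lambda,\tau)=\frac12\sup_{\theta\ge0}\Big[b\log(1+\theta)+\frac{\lambda\theta}{1+\theta}-\theta(b+\tau)\Big]. \tag{10}$$
Define $\tau_0>0$ by $h(\tau_0)=\ell$, and $\lambda_j\ge\tau_0$ by $D(\lambda_j,\tau_0)=\log j$. In particular, $\lambda_1=\tau_0$. Set
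$$\eta^*=\max_{j\le K}\frac{\lambda_j}{\gamma_j},\qquad n_2=N_\emptyset(\eta^*). \tag{11}$$

**Lemma 2.** The function $D$ is convex, is nondecreasing in $\lambda$, and vanishes for $\lambda\le\tau$. For $\lambda\ge0$ and $\tau>0$,
$$\frac{(\lambda-\tau)_+^2}{4b+8\lambda}\le D(\lambda,\tau)\le\min\Big\{\frac\lambda2,\frac{\lambda^2}{4b}\Big\}, \tag{12}$$
$$\mathsf P\{\chi_b^2(\lambda)\le b+\tau\}\le e^{-D(\lambda,\tau)},\qquad \mathsf P\{\chi_b^2>b+\tau\}\le e^{-h(\tau)}.$$
Also $\Delta\le\tau_0\le\lambda_j=O(\Delta)$. As $M\to\infty$, the following hold uniformly for $0\le\lambda=O(\Delta)$ and $\tau\asymp\Delta$.

(a) $D$ and $h$ are $O(\ell)$ and have Lipschitz constants $O(\ell/\Delta)$.

(b) $\mathsf P\{\chi_b^2(\lambda)\le b+\tau\}\ge e^{-D(\lambda,\tau)-o(\ell)}$.

(c) $\mathsf P\{b+\tau<\chi_b^2\le b+\tau+\sqrt b\}\ge e^{-h(\tau)-o(\ell)}$.

*Proof.* The first sentence is read off (10), which is a supremum of affine functions. The two tail bounds are Chernoff bounds. The inequalities
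$$\frac{\theta^2}{2(1+\theta)}\le\theta-\log(1+\theta)\le\frac{\theta^2}2,\qquad \frac{\theta}{1+\theta}\ge\theta-\theta^2$$
give (12) and $\tau^2/(4b+4\tau)\le h(\tau)\le\min\{\tau/2,\tau^2/(4b)\}$. Hence $\Delta\le\tau_0\le4\Delta$. Since
$$\min\{\Delta,\Delta^2/b\}\le4\ell,\qquad b+\Delta\le\Delta^2/\ell,$$
we obtain $\lambda_j=O(\Delta)$ and the $O(\ell)$ bounds. These bounds hold on a larger box with margins of order $\Delta$, taking $D=0$ for $\lambda<0$. Convexity then gives the Lipschitz constants.

For (b), put $\varsigma=\sqrt{2b+4\lambda}=O(\Delta/\sqrt\ell)$, and let $\theta$ attain $D(\lambda,\tau-2\varsigma)$. By (a), $\theta=O(\ell/\Delta)$. If $\theta=0$, the mean is at most $b+\tau-2\varsigma$, and Chebyshev's inequality suffices. Otherwise, tilt the law by $e^{-\theta x/2}$. The tilted mean is $b+\tau-2\varsigma$ and the tilted variance is at most $\varsigma^2$. The probability in (b) is thus at least $\frac34\exp\{-D(\lambda,\tau-2\varsigma)-\theta\varsigma\}$, and (a) applies.

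For (c), Stirling's formula shows that the $\chi_b^2$ density at $b+\tau$ is of order $\sqrt b\,(b+\tau)^{-1}e^{-h(\tau)}$. Integrate and use (a). ∎

## 4. MAIN RESULTS AND THEIR IMPLICATIONS

### 4.1. Sufficient and necessary condition

**Theorem 1** (*Sharp threshold for every block size*). Fix $\epsilon\in(0,1)$ and $\rho_0<\infty$. Let $M\to\infty$, and let $b\ge1$, $1\le K\le M/2$ and $\mathbf w$ vary arbitrarily with $M$, subject to $\rho\le\rho_0$. Put
$$n^*=\max\{n_1,n_2\}.$$

(i) If $n\ge(1+\epsilon)n^*$, then $P_e(\mathbf w)\to0$ for a decoder that depends only on $n,M,K,b,\epsilon,\rho_0$.

(ii) If $n\le(1-\epsilon)n^*$, then $\bar P_e\to1$ for every decoder, even one that knows $\gamma_1,\dots,\gamma_K$.

Below, $c$ and $C$ denote positive constants that may change between lines. The order of the threshold is given by
$$K\ell/\rho_0\le\Delta/\gamma_1\le n^*\le C\Delta/\gamma_1. \tag{13}$$
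Indeed, $\eta^*\le n_2\le(1+\rho)\eta^*$, and (7) gives $n_1\le(1+\rho)\tau_0/\gamma_1$.

Lemma 1 and the concavity of $N_\emptyset$ also give the following implications, for $a\ge1$ in the first line and $0<a\le1$ in the second:
$$\begin{aligned}
&n\ge an_1\Rightarrow F_T\ge a|T|L\ \text{ for all }T, && n\ge an_2\Rightarrow\eta\ge a\eta^*,\\
&n\le an_1\Rightarrow F_T\le a|T|L\ \text{ for some }T\neq\emptyset, && n\le an_2\Rightarrow\eta\le a\eta^*.
\end{aligned} \tag{14}$$

### 4.2. Implications of the theorem

The assumptions of Theorem 1 remain in force.

**Corollary 1** (*Range of the known-gain formula*). If $K=M^{o(1)}$, then $n^*\sim n_1$. Furthermore, $n^*\sim\log M/c(\mathbf w,b)$ if and only if $b=o(\log M)$.

*Proof.* Here $L\sim\ell$, and $\lambda_j\sim\tau_0$ uniformly by (12). At $n=n_1$, (7) gives $h(\eta\gamma_1)\ge L$. Thus $\eta\ge(1-o(1))\eta^*$, and $n^*\sim n_1$ by (14).

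Let $n_0=L/c(\mathbf w,b)$. Then $n_1\ge n_0$ by (8), and $n_0\gamma_j\ge2L$ for all $j$.

If $b=o(\ell)$ and $n\ge n_0$, then $k=o(n)$ and $b=o(n\gamma_j)$. The left side of (8) is then $(1-o(1))\frac n2\log s_T$, so $n_1\sim n_0$.

If $b\ge c\ell$ along a subsequence, the subtracted term on the right of (8) is at least $c'|T|\ell$ for $n\ge n_0$. Taking $T$ to minimize (2) gives $n_1\ge(1+c')n_0$. ∎

**Corollary 2** (*Equal block strengths*). Suppose $\gamma_j=\rho/K$ for all $j$, and put $a(y)=y/\rho+y/(1+y)$. Then
$$n^*=k\,a\big(\max\{y_1,\lambda_K/b\}\big),$$
where $y_1$ is the positive solution of
$$a(y)\log\frac{(1+\rho)(1+y)}{1+\rho+y}-\log(1+y)+\frac y{1+y}=\frac{2\log(M/K)}{b}.$$

*Proof.* As a minimum of affine functions, $\Psi_T$ is concave in $|T|$. Hence $T=[K]$ attains (6), and $\Psi_{[K]}=\frac n2\log(1+\rho)$. Substitute $y=\eta\rho/k$ in (4), (5) and (11). ∎

For example, take $\rho=1$, $K=M^{o(1)}$ and
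$$b/\log M\to2\big/\big(\tfrac32\log\tfrac43-\log2+\tfrac12\big)\approx8.39.$$
Then $y_1\to1$ and $n^*\sim1.5k$, whereas extrapolating (2) would give about $0.34k$. Here $n_1$ exceeds $n_2$ by a constant factor. With the same $b$ and $K=M^{1-o(1)}$, we have $y_1\to0$, and $n_2$ dominates. Both terms of the threshold are therefore needed.

**Corollary 3** (*Limit of the block-sparsity gain*). Suppose the $k=m^{o(1)}$ nonzero entries have equal magnitude. The ratio of the threshold for block size $1$ to that for block size $b$ has order $\min\{b,\sqrt{b\log m}\}$. It is asymptotic to $b$ if and only if $b=o(\log m)$.

*Proof.* We have $\log M\sim\log m$, $\gamma_1=b\rho/k$ and $c(\mathbf w,b)=\frac b{2k}\log(1+\rho)$. Apply (13) and Corollary 1. ∎

For these signals, the factor $b$ found in [12] is lost once the blocks reach logarithmic length.

## 5. PROOF OF THEOREM 1

Extra measurements can be ignored, so in (ii) we take $n=\lfloor(1-\epsilon)n^*\rfloor$. By (13), $n\ge cK\ell$ in both parts.

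The decoder for (i) will use only the matrices $A_iA_i^{\mathsf T}$. We may therefore take the directions of the $\mathbf w_j$ to be independent and uniform throughout. Except when bounding the probability of guessing positions, we condition on $\mathbf B$ and renumber so that $B_j=j$.

Write $\xi=o_*(a)$ if, for every $\delta>0$, there is $c_\delta>0$ with $\mathsf P\{|\xi|>\delta a\}\le e^{-c_\delta n}$ for large $M$. One-sided bounds are read in the same way. All such estimates below are uniform in their indices. They survive union bounds over $e^{o(n)}$ choices, such as the $2^K$ sets $T$.

### 5.1. Estimates at precision $o(n)$

**Lemma 3.** $\frac12\log\det\Sigma_T=\Psi_T+o_*(n)$ and $\operatorname{tr}\Sigma_T^{-1}=\eta_T+o_*(n)$.

*Proof.* For $|t|\le1/2$, let $s'=s_T+t$ and $\psi(t)=\min_x[\phi_T(x)+tx/2]$. The minimizer solves $N_T(x)+tx=n$. It is of order $n$ and equals $\eta_T+O(|t|n)$. It also equals $2\psi'(t)$.

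Let $(d_i)$ list the numbers $\gamma_j/b$, $j\notin T$, each $b$ times. Let $e_r$ be the elementary symmetric polynomials. Expansion in principal minors gives, for all $x>0$,
$$\mathsf E\det(\Sigma_T+tI)=\sum_{r=0}^n\frac{n!\,s'^{\,n-r}}{(n-r)!}e_r(d)\le n!\,x^{-n}e^{s'x}\prod_i(1+xd_i).$$
Optimizing over $x$ bounds this by $e\sqrt n\,e^{2\psi(t)}$.

Next let $\zeta\sim\mathcal N(0,\operatorname{diag}(d))$. Compute the density of $A_{[K]\setminus T}\zeta+\sqrt{s'}\mathbf Z$ at zero by conditioning on $A$, and again by conditioning on $\zeta$. With the gamma integral, this gives
$$\mathsf E\det(\Sigma_T+tI)^{-1/2}=\mathsf E(s'+\|\zeta\|^2)^{-n/2}=\frac{(n/2e)^{n/2}}{\Gamma(n/2)}\int_0^\infty e^{-\phi_T(x)-tx/2}\,\frac{dx}x.$$
By (9), with $s'$ in place of $s_T$, this is at most $C\sqrt n\,e^{-\psi(t)}$.

Markov's inequality applied to both moments yields $\frac12\log\det(\Sigma_T+tI)=\psi(t)+o_*(n)$. The log determinant is concave in $t$, so $\operatorname{tr}\Sigma_T^{-1}$ lies between its difference quotients at $\pm t$. These equal $\eta_T+O(|t|n)+o_*(n)$, and $t$ can be arbitrarily small. ∎

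Let $p_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. Let $A_{-T}$ collect all blocks outside $T$, including the inactive ones, and let $\mathcal F_T$ be generated by $(\mathbf Y,A_{-T})$. Define
$$V_T=A_T\mathbf w_T+\mathbf Z,\qquad r_T=\Sigma_T^{-1}\mathbf Y,\qquad H_T=\Psi_T+\tfrac n2\log(2\pi e).$$
Note that $V_T\sim\mathcal N(0,s_TI)$ is independent of $(\mathbf w,A_{-T})$.

**Lemma 4.** With $s=s_T$, the following hold.

(a) $\log p_{\Sigma_T}(\mathbf Y)=-H_T+o_*(n)$ and $\|r_T\|^2=\eta_T+o_*(n)$.

(b) Any probability density $f$ determined by $A_{-T}$ satisfies $\log f(\mathbf Y)\le-H_T+o_*(n)$.

(c) Any unit vector $\xi$ generated from $\mathcal F_T$ and independent randomness satisfies $\langle V_T-sr_T,\xi\rangle=o_*(\sqrt n)$.

(d) If $0\preceq W\preceq I$ is determined by $A_{-T}$ and $0<\delta\le1$, then
$$\mathsf P\{|\langle W\mathbf Y,V_T\rangle-s\operatorname{tr}W|>\delta n\}\le Ce^{-c\delta^2n}.$$

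(e) Let $u$ be an $\mathcal F_T$-measurable unit vector, and put $\beta=\langle u,V_T\rangle/s$. Given $(\mathcal F_T,V_T,\mathbf w_T)$,
$$A_T^{\mathsf T}u\sim\mathcal N(\beta\mathbf w_T,\ I-\mathbf w_T\mathbf w_T^{\mathsf T}/s).$$
This density is at most $\sqrt s$ times that of $\mathcal N(\beta\mathbf w_T,I)$.

*Proof.* First consider the law $\mathsf P_G$ in which $\mathbf w_j\sim\mathcal N(0,\gamma_jI/b)$ for $j\notin T$. Then $\mathbf Y$ has conditional density $p_{\Sigma_T}$ given $A_{-T}$. Given $\mathcal F_T$, the vector $V_T$ is Gaussian with mean $sr_T$ and covariance at most $sI$. Under $\mathsf P_G$, (a) follows from Lemma 3 and Bernstein's inequality for Gaussian quadratic forms. Part (b) follows from Markov's inequality for $f/p_{\Sigma_T}$, and (c) is a Gaussian tail bound.

To transfer these statements, take independent variables $R_j$, $j\notin T$, distributed as $\chi_b/\sqrt b$ conditioned to lie within $1/\ell$ of $1$. The conditioning event has probability at least $c/\ell$, uniformly in $b$. Hence the vectors $\tilde{\mathbf w}_j=R_j\mathbf w_j$ have joint density at most $(C\ell)^K=e^{o(n)}$ times the Gaussian one. They also determine the $\mathbf w_j$.

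Put $\tilde V=\mathbf Y-\sum_{j\notin T}A_j\tilde{\mathbf w}_j$. Outside an event of probability $2e^{-cn}$,
$$\|V_T\|^2\le2sn,\qquad\|\tilde V-V_T\|^2\le2\rho_0n/\ell^2.$$
In that case $p_{sI}(V_T)\le e^{Cn/\ell}p_{sI}(\tilde V)$. So on this event the joint density of $(A_{-T},\tilde{\mathbf w},\mathbf Y)$ is at most $e^{o(n)}$ times its counterpart under $\mathsf P_G$. The domination persists when $\xi$ is generated by the same rule under both laws. Exponentially small probabilities therefore stay exponentially small, which proves (a)–(c).

For (d), write $\mathbf Y=V_T+\mu$. The pair $(W,\mu)$ is independent of $V_T$, and $\|\mu\|^2\le Cn$ with probability at least $1-e^{-n}$. Apply Bernstein's inequality to $V_T^{\mathsf T}WV_T$ and a Gaussian tail bound to $\langle W\mu,V_T\rangle$.

Part (e) is Gaussian conditioning. The covariance is at most $I$ and has determinant $1/s$. ∎

### 5.2. Sufficiency

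The decoder combines three known devices: the marginal likelihood of block sparse Bayesian learning [14], score matching [15], and testing a block against a residual computed without it [16].

Use the grid consisting of $0$ and the points $n^{-1}(1+1/\ell)^i\le2+2\rho_0$, $i\ge0$. A *candidate* on a set $S'$ of size $K$ is a matrix
$$\Sigma=g_0I+\sum_{i\in S'}\frac{g_i}bA_iA_i^{\mathsf T},$$
with weights in the grid and $g_0\ge1$. There are at most $(C\ell\log n)^{K+1}=e^{o(n)}$ choices of weights. To see this, use $n\ge cK\ell$ if $n\le M^2$, and $K\le\sqrt n$ otherwise.

Let $\Lambda(S')$ be the largest value of $\log p_\Sigma(\mathbf Y)$ over candidates on $S'$, and let $\Lambda^*=\max_{S'}\Lambda(S')$. Fix small constants $\delta,\kappa>0$, chosen below in terms of $\epsilon,\rho_0$. For each $i\in[M]$, do the following, breaking ties in a fixed order.

1. Find $S_i$ maximizing $\Lambda$ among sets that omit $i$.
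2. Among candidates on $S_i$, maximize the score $2\operatorname{tr}\Sigma^{-1}-\|\Sigma^{-1}\mathbf Y\|^2$. For the maximizer, put $\hat r_i=\Sigma^{-1}\mathbf Y$ and $u_i=\hat r_i/\|\hat r_i\|$.
3. Declare $i$ active if $\Lambda(S_i)<\Lambda^*-\delta n$ or $\|A_i^{\mathsf T}u_i\|^2>b+(1+\kappa)\tau_0$.

The vector $u_i$ is a function of $(\mathbf Y,A_{-i})$.

*Step 1: rounding.* Let $T=S\setminus S'$. Since $\gamma_1\ge1/n$ by (13), rounding the weights of $\Sigma_T$ upward gives a candidate on $S'$ with $\Sigma_T\preceq\Sigma\preceq(1+1/\ell)\Sigma_T$. The two inverses differ by at most $1/\ell$ in operator norm. By Lemmas 3 and 4(a), simultaneously for all $T$, this candidate has log likelihood at least $-H_T-o_*(n)$ and score at least $\eta_T-o_*(n)$.

*Step 2: the first test.* At most $\binom M{|T|}\le e^{|T|L+K}$ sets $S'$ satisfy $S\setminus S'=T$. Apply Lemma 4(b) to the average of all their candidate densities. Together with Step 1 for $S'=S$, this gives
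$$\Lambda(S')-\Lambda(S)\le|T|L-F_T+o_*(n)$$
simultaneously for all $S'$. By (14), with probability tending to one,
$$\Lambda(S')-\Lambda(S)\le\delta n-\tfrac\epsilon2F_{S\setminus S'}\quad\text{for all }S'. \tag{15}$$
On this event no inactive $i$ is selected by the first test, because $\Lambda(S_i)\ge\Lambda(S)\ge\Lambda^*-\delta n$.

Put $\delta_1=4\delta/\epsilon$, and call $S'$ *close* if $T=S\setminus S'$ satisfies $F_T\le\delta_1n$. By (15), if an active $j$ is not selected by the first test, then $S_j$ is close. For a close set, (14) and (7) give $|T|L\le\delta_1n$ and $\eta_T\ge\eta-2\sqrt{\delta_1}\,n$.

*Step 3: the residual.* The close sets form a deterministic family carrying at most $e^{\delta_1n+o(n)}$ candidates. Apply Lemma 4(d) with a union bound. With probability tending to one,
$$\langle\Sigma^{-1}\mathbf Y,V_{\{j\}}\rangle/s_{\{j\}}\ge\operatorname{tr}\Sigma^{-1}-C\sqrt{\delta_1}\,n$$
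for all active $j$ and all candidates on close sets that omit $j$.

Let $\beta_j=\langle u_j,V_{\{j\}}\rangle/s_{\{j\}}$. Whenever $S_j$ is close, Step 1 and the choice of $\hat r_j$ now give
$$\beta_j^2\ge2\beta_j\|\hat r_j\|-\|\hat r_j\|^2\ge\eta-C\sqrt{\delta_1}\,n.$$
Choose $\delta$ so that the right side is at least $(1-\epsilon/4)\eta$. By (14), $\beta_j^2\gamma_j\ge(1+\epsilon/2)\lambda_j$.

*Step 4: the second test.* For inactive $i$, the statistic $\|A_i^{\mathsf T}u_i\|^2$ is exactly $\chi_b^2$. The probability of any false selection by this test is at most $Me^{-h((1+\kappa)\tau_0)}\le M^{-\kappa}$.

The function $y\mapsto D(\tau_0+y,\tau_0)$ is convex and vanishes at zero, so it is superadditive. By (12),
$$D\big((1+\tfrac\epsilon2)\lambda_j,\tau_0\big)\ge\log j+D\big(\tau_0+\tfrac\epsilon2\lambda_j,\tau_0\big)\ge\log j+c\epsilon^2\ell .$$
For small $\kappa$, Lemma 2(a) shows that changing the second argument to $(1+\kappa)\tau_0$ costs at most half of the last term. By Lemma 4(e), the probability that some active $j$ has $\beta_j^2\gamma_j\ge(1+\epsilon/2)\lambda_j$ and is missed is at most
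$$\sqrt{1+\rho_0}\,\sum_{j\le K}j^{-1}M^{-c\epsilon^2/2}\to0 .$$
This proves (i). ∎

### 5.3. Necessity

Fix a decoder, and let $\mathcal E$ be its success event. It is enough to show that every subsequence has a further subsequence on which $\mathsf P(\mathcal E)\to0$, so we pass to subsequences freely.

The first proposition uses the change of measure of Verdú and Han [17], as in [5]. The second uses a truncated second moment, as in [6], and the monotone chi-square likelihood ratio, as in [11].

**Proposition 1** (*Joint errors*). If $|T|L-F_T\ge cn$ for some $T$, then $\mathsf P(\mathcal E)\to0$.

*Proof.* Let $f$ be the true density of $\mathbf Y$ given $(A,\mathbf B)$. By Lemma 4(b) for the empty set and Lemma 4(a) for $T$, with probability tending to one,
$$f(\mathbf Y)\le e^{F_T+cn/2}p_{\Sigma_T}(\mathbf Y).$$
If $\mathbf Y$ were drawn from $p_{\Sigma_T}$, the positions of the blocks in $T$ would remain uniform given $\mathbf Y$, $A$ and the other positions. Success would then have probability at most $\binom{M-K+|T|}{|T|}^{-1}\le e^{-|T|L}$. Hence $\mathsf P(\mathcal E)\le o(1)+e^{-cn/2}$. ∎

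**Proposition 2** (*Single errors*). Suppose $\ell=o(n)$ and $\eta\gamma_i\le(1-\epsilon')\lambda_i$ for some $i=i(M)$ and a fixed $\epsilon'\in(0,1)$. Then $\mathsf P(\mathcal E)\to0$.

*Proof. Step 1: a small set of weak blocks.* We choose a set $J$ and a constant $\kappa\in(0,1/2)$. Write $\tau=(1-\kappa)\tau_0$ and $\pi_j=e^{-D(\eta\gamma_j,\tau)}$.

- *Case I:* $\eta\gamma_1\le(1-\epsilon'/2)\tau_0$. Take $J=\{1\}$ and $\kappa=\epsilon'/4$.
- *Case II:* otherwise. Then $\lambda_i\ge(1+\epsilon'/2)\tau_0$, so $\log i\ge c\ell$ by (12). Take $J=\{1,\dots,\lfloor i/\ell\rfloor\}$. Convexity gives $D(\eta\gamma_j,\tau_0)\le(1-\epsilon')\log i$ on $J$. By Lemma 2(a), a small $\kappa$ ensures $\sum_{j\in J}\pi_j\ge M^{c}$.

In both cases $|J|\ell=o(n)$, and every $j\in J$ has $n\gamma_j\le C\Delta$ and $\pi_j\ge M^{-C}$. For $T\subseteq J$, (7) therefore gives $F_T=o(n)$ and $\eta_T=\eta-o(n)$.

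Let $u=r_J/\|r_J\|$. Lemmas 3, 4(a) and 4(d), with $W=\Sigma_J^{-1}$, give
$$\langle u,V_T\rangle/s_T=\sqrt\eta+o_*(\sqrt n)\qquad(T\subseteq J). \tag{16}$$
Define $G_j=\{\|A_j^{\mathsf T}u\|^2\le b+\tau\}$. Let $\delta>0$ be small and fixed. Constants $C$ below do not depend on $\delta$.

*Step 2: enough events $G_j$ occur.* By Lemma 4(e) for $T=J$, we can write $A_j^{\mathsf T}u=\zeta_j+\tilde\beta\mathbf w_j$ for $j\in J$. Here the $\zeta_j$ are independent standard Gaussian vectors, independent of $\mathbf w_J$, and
$$\tilde\beta=\frac{\langle u,V_J\rangle}{s_J}-\frac{1-s_J^{-1/2}}{\gamma_J}\langle\zeta_J,\mathbf w_J\rangle .$$
The last term is bounded in probability, so $\tilde\beta/\sqrt\eta\to1$ in probability. With probability tending to one, also $|\langle\zeta_j,\mathbf w_j\rangle|\le2\sqrt{\gamma_j\ell}$ for all $j\in J$, and consequently
$$\|A_j^{\mathsf T}u\|^2\le\|\zeta_j+\sqrt\eta\,\mathbf w_j\|^2+\delta\Delta\qquad(j\in J).$$
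The squared norms on the right are independent $\chi_b^2(\eta\gamma_j)$ variables.

In Case I, Chebyshev's inequality gives $\mathsf P(G_1)\to1$. In Case II, count those variables that are at most $b+\tau-\delta\Delta$. By Lemma 2(a,b), the count has mean at least $M^{-C\delta}\sum_J\pi_j\to\infty$, and its variance is at most its mean. In both cases, with probability tending to one,
$$\sum_{j\in J}\mathbf 1_{G_j}\ge M^{-C\delta}\sum_{j\in J}\pi_j. \tag{17}$$

*Step 3: change of measure.* We will show that, uniformly in $j\in J$,
$$\mathsf P(\mathcal E\cap G_j)\le\pi_jM^{-\kappa/2+C\delta}. \tag{18}$$
Summing (18) and using (17) gives $\mathsf P(\mathcal E)\le o(1)+M^{-\kappa/2+C\delta}$, which proves the proposition for small $\delta$.

Fix $j$, and write $V,s,r,\mathcal F$ for the quantities with $T=\{j\}$. Put $w=\mathbf w_j$, $\beta=\langle u,V\rangle/s$ and $U=A_j^{\mathsf T}u$. By (16), the event
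$$\mathcal V=\{\|V\|^2\le2sn,\ |\beta-\sqrt\eta|\le\delta\sqrt\eta\}$$
fails with probability at most $e^{-c_\delta n}$.

Let $\mathsf Q$ be the law obtained by replacing $A_j$ with an independent copy, keeping $\mathbf Y,V,w$ unchanged. Under $\mathsf Q$, the objects $(\mathcal F,V)$, $w$ and $A_j$ are independent. Also, $B_j$ is uniform over $M-K+1$ positions given the data and the other positions, so $\mathsf Q(\mathcal E)\le2/M$. Bayes' rule gives
$$\frac{d\mathsf P}{d\mathsf Q}=\mathcal L:=\frac{p_I(V-A_jw)}{p_{sI}(V)}.$$
Let primes denote a conditionally independent copy of $(V,w)$ given $(\mathcal F,A_j)$ under $\mathsf Q$. Averaging over $(V,w)$ and applying Cauchy–Schwarz gives
$$\mathsf P(\mathcal E\cap G_j\cap\mathcal V)^2\le\frac2M\,\Omega,\qquad\Omega=\mathsf E_{\mathsf Q}[\mathbf 1_{G_j}\mathbf 1_{\mathcal V}\mathbf 1_{\mathcal V'}\mathcal L\mathcal L']. \tag{19}$$

*Step 4: directions orthogonal to $u$.* Lemma 4(c) gives $\langle V-sr,V'\rangle=o_*(n)$ and $\langle V'-sr,r\rangle=o_*(n)$. With Lemma 4(a), it follows that $\langle V,V'\rangle=s^2\eta+o_*(n)$. By (16),
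$$\omega:=\langle V,V'\rangle-\langle u,V\rangle\langle u,V'\rangle=o_*(n). \tag{20}$$
The overlap $q=\langle w,w'\rangle$ is independent of $\omega$. It satisfies $|q|\le\gamma_j$ and $\mathsf Ee^{tq}\le e^{t^2\gamma_j^2/(2b)}$. Since $n\gamma_j\le C\Delta$, for every fixed $p$,
$$\mathsf Ee^{pn|q|}\le M^{C(p)}. \tag{21}$$

The ratio $\mathcal L$ factors into a part along $u$ and a part orthogonal to $u$. By Lemma 4(e), the first factor is at most $\sqrt s\,E$, where
$$E=\exp\{\beta\langle U,w\rangle-\beta^2\gamma_j/2\}.$$
Average the product of the two orthogonal factors over the orthogonal part of $A_j$. The result $\mathcal M$ is the likelihood ratio of $n-1$ Gaussian pairs with variances $s$ and covariance $q$ against independent pairs. Writing $\perp$ for projection orthogonal to $u$,
$$\log\mathcal M=-\frac{n-1}2\log\Big(1-\frac{q^2}{s^2}\Big)+\frac{2sq\omega-q^2(\|V_\perp\|^2+\|V'_\perp\|^2)}{2s(s^2-q^2)}\le nq^2+|q\omega|,$$
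because $s^2-q^2\ge1$.

On $\mathcal V\cap\mathcal V'$ we have $\mathcal M\le e^{Cn|q|}$ and $\mathsf E_U[EE']=e^{\beta\beta'q}\le e^{4n|q|}$. The part of $\Omega$ where $|q|>\delta$ or $|\omega|>\delta n$ is therefore at most
$$se^{-\delta n}\,\mathsf Ee^{(C+1)n|q|}+se^{-c_\delta n}\,\mathsf Ee^{Cn|q|}\le e^{-c'_\delta n},$$
by (20), (21) and $\ell=o(n)$. On the remaining part, $\mathcal M\le e^{2\delta n|q|}$.

*Step 5: the direction $u$.* Fix $\beta,\beta'$ in the range allowed by $\mathcal V$. Taking expectations over $(U,w,w')$ under $\mathsf Q$, Hölder's inequality and (21) give
$$\mathsf E[\mathbf 1_{G_j}EE'e^{2\delta n|q|}]\le\big(\mathsf E[\mathbf 1_{G_j}EE']\big)^{1-\delta}\big(\mathsf Ee^{6n|q|}\big)^\delta\le M^{C\delta}\big(\mathsf E[\mathbf 1_{G_j}EE']\big)^{1-\delta}.$$
The average of $E$ over $w$ is the likelihood ratio of $\chi_b^2(\beta^2\gamma_j)$ to $\chi_b^2$ at $\|U\|^2$. It increases with $\|U\|$, being a positive multiple of an average of hyperbolic cosines. On $G_j$ it is thus at most its mean over the shell $b+\tau<\|U\|^2\le b+\tau+\sqrt b$. Therefore
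$$\mathsf E[\mathbf 1_{G_j}EE']\le\frac{\mathsf P\{\chi_b^2(\beta^2\gamma_j)\le b+\tau+\sqrt b\}\ \mathsf P\{\chi_b^2(\beta'^2\gamma_j)\le b+\tau\}}{\mathsf P\{b+\tau<\chi_b^2\le b+\tau+\sqrt b\}}.$$
Both noncentralities are within $C\delta\Delta$ of $\eta\gamma_j$. Also $\sqrt b=o(\Delta)$ and $h(\tau)\le(1-\kappa)\ell$. By Lemma 2, the right side is at most $\pi_j^2M^{1-\kappa+C\delta}$.

Since $\pi_j\ge M^{-C}$ and $\ell=o(n)$, the power $1-\delta$ and the exponentially small remainders only change $C$. Hence $\Omega\le\pi_j^2M^{1-\kappa+C\delta}$, and (19) gives (18). ∎

*Completion of (ii).* Along a subsequence, either $n=O(\ell)$ or $\ell=o(n)$.

Suppose $n=O(\ell)$. Then $K=O(1)$, $L\sim\ell\asymp n$ and $\lambda_j\sim\tau_0$. If $n^*=n_1$, Proposition 1 applies by (14). If $n^*=n_2$, then (14) gives $\eta\gamma_1\le(1-\epsilon+o(1))\tau_0$. By (7), $F_{\{1\}}\le(1-\epsilon/2)\ell$, and Proposition 1 applies again.

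Suppose $\ell=o(n)$. If $n^*=n_2$, Proposition 2 applies by (14). If $n^*=n_1$, take $T\ne\emptyset$ with $F_T\le(1-\epsilon)|T|L$. When $|T|L\ge cn$, use Proposition 1.

It remains to treat $|T|L=o(n)$. Then (7) gives $\eta_T\sim\eta$ and $h(\eta_T\gamma_1)\le(1-\epsilon)\ell$. From $h'(\tau)=\tau/(2b+2\tau)$ we get $h(a\tau_0)\ge a^2\ell$ for $0\le a\le1$. Thus $\eta\gamma_1\le(1-\epsilon/3)\tau_0$ for large $M$, and Proposition 2 applies with $i=1$. ∎

## 6. CONCLUSION

For Gaussian measurements at bounded total SNR, we found the sharp threshold for exact support recovery at every block size, with up to half of the blocks active. It is the larger of a multiple access term with unknown gains and a chi-square term with effective noise variance $n/\eta$. Our decoder searches over all supports, and we make no claim about efficient algorithms. Unbounded total SNR and unequal block sizes are not covered by the proof.
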